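# Gain-independent convergence of stochastic collocation for neural field equations with regular analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse stochastic collocation for nonlinear neural fields on a $d$-dimensional torus, with a steep sigmoidal or Heaviside firing rate and analytic data depending on finitely many bounded random parameters. The data are assumed regular: for every parameter value, critical points of the Heaviside solution meet the threshold only at interior times, one at a time, nondegenerately and with nonzero speed. This allows bumps to appear, split, merge and vanish. We prove that collocation converges exponentially, with rate and constants independent of the gain, at any time at which no realisation undergoes such a transition. Over the whole time interval it attains every algebraic order below $1+d/2$ uniformly in the gain, and in general no order above it. Using the critical value as a clock restores exponential convergence on the whole interval. The resulting bound is uniform for $t\ge0$ if solutions approach regular, linearly stable, stationary or periodically forced states.

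## 1. Introduction

Neural fields model cortical activity at the tissue scale, and their inputs are rarely known precisely. In parametric form the problem reads

$$
\partial_t u(x,t,y)=-u(x,t,y)+g(x,t,y)+\int_D w(x,x',y)f(u(x',t,y))\,dx',\qquad u(x,0,y)=v(x,y),
\tag{1.1}
$$

where $y$ collects the random parameters of the kernel $w$, stimulus $g$ and initial state $v$. The firing rate is typically a sigmoid $f(s)=(1+e^{-\mu s})^{-1}$ with large gain $\mu$, or its limit, the Heaviside function $H$ of Amari's model [1].

Building on [2, 3], Avitabile, Cavallini, Dubinkina and Lord [4] combined spatial projection with stochastic collocation [5], and proved exponential convergence for $f(s)=s$. For nonlinear rates they gave numerical evidence and left the error analysis open. They expected the radius of analyticity in $y$ to shrink with time unless the dynamics contracts.

Standard arguments for parametric differential equations (see, for instance, [11]) say little in the regime of interest. The sigmoid has poles at distance $\pi/\mu$ from the real axis and Lipschitz constant $\mu/4$. Grönwall's inequality therefore guarantees only a radius of order $\mu^{-1}e^{-c\mu T}$ on $[0,T]$. The opening computation of [4] has $\mu=20$ and $T=200$. For $f=H$ even uniqueness can fail [15].

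We obtain radii that do not depend on the gain. We work on a torus, with analytic data and bounded parameters. The dynamical assumption concerns the *transitions* of the Heaviside solutions, that is, the points where $u=0$ and $\nabla u=0$. For every $y$ these must be nondegenerate, and must occur at distinct interior times and with nonzero speed. Under these hypotheses the following hold uniformly over all sufficiently steep firing rates, including $H$.

1. The scheme of [4] converges exponentially at any time which is not a transition time of some realisation, however many transitions came before it (Theorem 5.5).
2. Over all of $[0,T]$ it has every order below $1+d/2$. No order above $1+d/2$ is possible if a transition time varies with $y$ and the transition point has outgoing connections (Theorem 5.7).
3. A synchronised version of the scheme converges exponentially over all of $[0,T]$ (Theorem 5.5). Under a linear stability assumption, it does so uniformly on $[0,\infty)$ (Theorem 6.2).

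The kernel need not be small, symmetric or of one sign. For each kernel, the dynamical assumption holds on an open dense set of stimuli and initial states, in the norm of Theorem 3.4. It is nevertheless a restriction on a *family* of data, which may cross the exceptional set. Example 3.7 shows that it cannot simply be dropped.

The proof has two ingredients. The first is a deformation of the integration domain into complex space, which keeps the argument of $f$ real near the threshold. The singularities of $f$ are then never met. This fails when a critical value of $u$ is near the threshold and is not real. The second ingredient is to take that critical value as the independent variable, so that it stays real while time becomes complex.

Both ingredients have precedents. Deformation of integration cycles is classical in the study of parameter-dependent integrals [21], and domain mappings are used for collocation on random domains [6]. Exchanging time with a state variable is Hénon's device [12]. Random time changes were introduced into polynomial chaos for oscillatory systems in [16, 17].

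For neural fields, the closest works follow threshold interfaces of Heaviside solutions [8, 10, 14], continue stationary bumps to steep sigmoids [19], or give conditional uniqueness [15]. We know of no earlier analyticity or collocation estimate for (1.1) that is uniform in the gain.

Sections 2 and 3 contain notation and hypotheses. The schemes are defined in Section 4 and analysed in Section 5. Section 6 treats long times, and Section 7 discusses what remains open.

## 2. Notation

Let $D=(\mathbb R/2\pi\mathbb Z)^d$, $J=[0,T]$ and $\Gamma=[-1,1]^m$. Fix $b>0$, and let $D_b$ and $J_b$ be the complex $b$-neighbourhoods of $D$ and $J$. With $H^\infty$ denoting bounded holomorphic functions under the supremum norm, the state and data spaces are

$$
\mathbb A=H^\infty(D_b),\qquad 
\mathbb D=H^\infty(D_b\times D_b)\times H^\infty(D_b\times J_b)\times\mathbb A .
$$

A datum is written $p=(w,g,v)\in\mathbb D$. An element of these spaces is *real* if it is real at real points, and $\mathbb A_{\mathbb R}$ is the real subspace of $\mathbb A$. The norm $\|\cdot\|_\infty$ is the supremum over real arguments, $\nabla$ acts on $x$, and $|E|$ is the Lebesgue measure of a set $E$.

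By Cauchy's estimates, the evaluations $(U,x)\mapsto U(x)$, $(w,x')\mapsto w(\cdot,x')\in\mathbb A$ and $(g,t)\mapsto g(t)\in\mathbb A$ are holomorphic. We put $W\varphi=\int_Dw(\cdot,x')\varphi(x')\,dx'$, so that $\|W\varphi\|_{\mathbb A}\le\|w\|\,\|\varphi\|_{L^1}$.

Holomorphic extensions of a given function to two balls with real centres agree on the overlap, by the identity theorem. We glue such extensions without further comment. Constants $C$ may change from line to line. They never depend on the firing rate or on the discretisation parameters $n$ and $q$.

## 3. Hypotheses and results for neural fields with steep firing rates

**Hypothesis 3.1 (Firing rate).** The function $f$ belongs to the class $\mathcal F_\varepsilon$ of nondecreasing maps $\mathbb R\to[0,1]$ whose restriction to $\{|s|>\varepsilon\}$ extends holomorphically to

$$
\mathcal S_\varepsilon=\{z\in\mathbb C: |\operatorname{Re}z|>\varepsilon,\ |\operatorname{Im}z|<|\operatorname{Re}z|/2\},
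$$

with $|f(z)-H(\operatorname{Re}z)|\le\varepsilon$ there.

The number $\varepsilon$ will be chosen small, depending on the data. Each $\mathcal F_\varepsilon$ contains $H$, all sufficiently steep piecewise linear ramps, and all logistic sigmoids with $\mu\ge\varepsilon^{-1}\log(1+\varepsilon^{-1})$. A limit "as $f\to H$" means a limit as $\varepsilon\to0$, uniform over $f\in\mathcal F_\varepsilon$.

Since $f$ may jump, we call a measurable $\varphi$ with $f(u-)\le\varphi\le f(u+)$ a *selection* of $f(u)$.

**Definition 3.2 (Solution).** For real data, a solution is a function $u\in C(D\times J)$ such that, for some selection $\varphi$ of $f(u)$,

$$
u(t)=e^{-t}v+\int_0^te^{s-t}\,[g(s)+W\varphi(s)]\,ds .
\tag{3.1}
$$

Solutions always exist: mollify $f$, and pass to the limit using the Arzelà–Ascoli theorem for $u$ and weak-$*$ compactness for $\varphi$. By (3.1), they are bounded and Lipschitz from $J$ to $\mathbb A$, uniformly in $f$.

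**Definition 3.3 (Regular paths and data).** A *transition* of $u\in C^1(J,\mathbb A_{\mathbb R})$ is a point $(x,t)\in D\times J$ at which $u=0$ and $\nabla u=0$. The path $u$ is *regular* if no two transitions are simultaneous and each satisfies

$$
0<t<T,\qquad \det\nabla^2u(x,t)\neq0,\qquad \partial_tu(x,t)\ne0 .
$$

A real datum is *regular* if (3.1) with $f=H$ has a regular solution.

Transitions of a regular path are nondegenerate zeros of $(u,\nabla u)$. There are therefore finitely many, say $(x_k,t_k)$ with $t_1<\dots<t_K$. Regular paths form an open subset of $C^1(J,\mathbb A_{\mathbb R})$, on which $K$ is locally constant.

**Theorem 3.4 (Well-posedness near regular data).** Give real data the norm $\|w\|+\|g\|_{C(J,\mathbb A)}+\|v\|_{\mathbb A}$, which is weaker than that of $\mathbb D$.

1. Let $p_0$ be regular. For real $p$ near $p_0$, and $f\in\mathcal F_\varepsilon$ with $\varepsilon$ small, the solution $u_f(\cdot,p)$ is unique and regular. It tends to $u_H(\cdot,p_0)$ in $C^1(J,\mathbb A)$ as $p\to p_0$ and $f\to H$.
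2. For every real kernel $w$, the pairs $(g,v)$ for which $(w,g,v)$ is regular form an open dense set.

*Proof.* See Appendix A. ∎

**Hypothesis 3.5 (Random data).** The random parameter takes values in $\Gamma$. The map $y\mapsto p(y)\in\mathbb D$ is holomorphic on a complex neighbourhood of $\Gamma$, and $p(y)$ is real and regular for every $y\in\Gamma$.

We write $u(t,y)=u_f(t,p(y))$. Analytic random thresholds, and positive analytic random factors in the gain or amplitude of $f$, can be absorbed into $p(y)$ by shifting and rescaling.

**Example 3.6 (Birth and merging).** Let $d=1$ and $T=2$. Take any constant kernel $w>0$, with $g=\cos x+2$ and $v=\cos x-2+y/2$. Then $u=\cos x+a(t)$ with $a'\ge2-a$. A bump is born when $a=-1$, at time $t_1(y)=\log((4-y/2)/3)$. Its ends merge when $a=1$, before time $T$. Hypothesis 3.5 holds.

**Example 3.7 (Failure of regularity).** Let $d=1$, $w=1$, $g=\cos x-1$, $v=g+y/2$ and $f=H$. Then $u=g+a(t)$. For $y<0$ we have $a=ye^{-t}/2<0$. For $y>0$ we have

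$$
a'=-a+2\arccos(1-a)\ge\sqrt{2a}\quad\text{while }a\le2,
$$

so $a\ge\min(t^2/2,2)$. Thus $u(t,\cdot)$ jumps at $y=0$ for every $t>0$, and polynomials cannot converge to it uniformly.

## 4. Spatial-projection stochastic-collocation schemes

### 4.1. Step 1: spatial projection

Let $P_n$ be bounded finite-rank projectors on $C(D)$, and set

$$
E_n=\sup\{\|U-P_nU\|_\infty: U\in\mathbb A_{\mathbb R},\ \|U\|_{\mathbb A}\le1\}.
$$

This is $O(n^{-2})$ for linear finite elements of width $1/n$, and exponentially small for trigonometric interpolation. We do not require $\|P_n\|$ to be bounded in $n$.

Let $u_n$ be any solution of the projected problem of [2, 4], which we write as

$$
u_n=P_n\bar u_n,\qquad \bar u_n(t)=e^{-t}v+\int_0^te^{s-t}[g(s)+W\varphi_n(s)]\,ds,
\tag{4.1}
$$

with $\varphi_n$ a selection of $f(u_n)$. Existence follows as for (3.1). As in [4], integration in $x$ and $t$ is taken to be exact. Since $\|\bar u_n(t)\|_{\mathbb A}\le\|v\|+\|g\|+|D|\,\|w\|$,

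$$
\|u_n-\bar u_n\|_\infty\le CE_n .
\tag{4.2}
$$

### 4.2. Step 2: synchronisation

Let $u$ be a regular path. For $t$ near $t_k$, the point $x_k$ continues to a critical point of $u(t)$. Its critical value $c_k(t)$ satisfies $c_k(t_k)=0$ and $c_k'(t_k)=\partial_tu(x_k,t_k)\ne0$. Let $\varsigma_k$ be the sign of this derivative.

For small $\eta>0$, the *clock* of $u$ is the increasing homeomorphism $\theta$ from $\Sigma=[0,2K+1]$ onto $J$ which is affine on each $[2k,2k+1]$ and satisfies

$$
c_k(\theta(\sigma))=\varsigma_k\eta\,(2\sigma-4k+1),\qquad \sigma\in[2k-1,2k],\quad k=1,\dots,K .
\tag{4.3}
$$

The $k$th transition thus occurs at $\sigma=2k-\frac12$. We set $V=u\circ\theta$ and call $Z=(\theta,V)$ the *synchronised solution*. Under Hypothesis 3.5 and for small $\varepsilon$, the number $K$ is the same for all $y$ and $f$, by Theorem 3.4 and connectedness of $\Gamma$.

### 4.3. Step 3: stochastic collocation

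Let $I_q$ be tensor-product interpolation on $\Gamma$, of degree $q\ge1$ in each variable, with nodes $y_j$ and Lebesgue constant $\Lambda_q$. We have $\Lambda_q=O(\log^mq)$ for Chebyshev nodes and $\Lambda_q=O(q^{m/2})$ for Gauss–Legendre nodes. The *standard scheme* of [4] omits Step 2:

$$
u_{n,q}=I_qu_n .
$$

The *synchronised scheme* uses, at each node, a continuous approximation $\theta_n(\cdot,y_j)\colon\Sigma\to J$ of the clock, with end values $0$ and $T$. We put

$$
E_\theta=\max_j\|\theta(\cdot,y_j)-\theta_n(\cdot,y_j)\|_\infty .
$$

With $V_n=u_n\circ\theta_n$, the scheme is

$$
u^{\rm syn}_{n,q}(t,y)=(I_qV_n)(\sigma,y),\quad\text{where $\sigma$ is the least root of }(I_q\theta_n)(\sigma,y)=t .
\tag{4.4}
$$

A root exists because $I_q\theta_n$ has end values $0$ and $T$. The two schemes use the same forward solves.

All our estimates are uniform in $y$. They therefore control the errors in the mean and variance for every probability distribution on $\Gamma$.

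## 5. Error analysis

### 5.1. Holomorphic extension of the synaptic input

Call $U_0\in\mathbb A_{\mathbb R}$ *noncritical* if $U_0$ and $\nabla U_0$ have no common zero in $D$. In this case put $\mathfrak c\equiv0$.

Call $U_0$ *simply critical* if there is exactly one common zero $x_0$, and $\nabla^2U_0(x_0)$ is invertible. Each $U\in\mathbb A$ near $U_0$ then has a unique complex critical point $x_U$ near $x_0$. The critical value $\mathfrak c(U)=U(x_U)$ is holomorphic in $U$, with derivative

$$
d\mathfrak c[U]M=M(x_U).
$$

Fix an integer $\ell$, large in terms of $d$.

**Lemma 5.1 (Deformation of the domain).** Let $U_0$ be noncritical or simply critical. There exist $\delta>0$, an open ball $B\subset\mathbb A$ centred at $U_0$, and a bounded holomorphic map $B\ni U\mapsto\psi_U\in C^\ell(D,\mathbb C^d)$ with the following properties.

1. $U_0$ has no critical point in $\{|U_0|\le6\delta\}$, apart from $x_0$ in the simply critical case.
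2. $\psi_U$ is real for real $U$, and $|\psi_U|\le b/2$, $|\nabla\psi_U|\le1/2$.
3. The map $\Psi_U=\mathrm{id}+\psi_U$ satisfies

$$
U\circ\Psi_U=U_0+\mathfrak c(U)+\Delta_U,\qquad \Delta_U=0\ \text{ on }\{|U_0|\le4\delta\},
\tag{5.1}
$$

where $|\Delta_U|\le\delta/4$ and $|\mathfrak c(U)|\le\delta$.

*Proof.* *Step 1: near the critical point.* We follow the square-root proof of the Morse lemma [20]. Taylor's formula gives

$$
U(x_U+z)=\mathfrak c(U)+z^{\mathsf T}A(z,U)z,
$$

with $A$ symmetric and holomorphic, and $A_0=A(0,U_0)$ invertible. Define $Q=(A_0^{-1}A)^{1/2}$ by the binomial series. Then $Q^{\mathsf T}A_0=A_0Q$, so $Q^{\mathsf T}A_0Q=A$.

Hence $U=\mathfrak c(U)+k_U^{\mathsf T}A_0k_U$, where $k_U(x)=Q(x-x_U,U)(x-x_U)$ is locally invertible. The map $\Phi_U=k_U^{-1}\circ k_{U_0}$ is holomorphic in $(x,U)$ near $(x_0,U_0)$, and

$$
U\circ\Phi_U=U_0+\mathfrak c(U),\qquad \Phi_{U_0}=\mathrm{id},\qquad \Phi_U(x_0)=x_U .
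$$

Put $\Psi^0_U=\mathrm{id}+\chi\,(\Phi_U-\mathrm{id})$, where $\chi$ is a smooth cutoff with small support, equal to one on a ball $N$ about $x_0$. In the noncritical case put $\Psi_U^0=\mathrm{id}$ and $N=\emptyset$.

*Step 2: along the rest of the threshold set.* Choose $\delta$ so that property 1 holds. Let $N'\Subset N$ be a smaller ball about $x_0$, empty in the noncritical case. On the compact set $\{|U_0|\le6\delta\}\setminus N'$ consider the scalar equation

$$
U\big(\Psi_U^0(x)+\lambda\nabla U_0(x)\big)=U_0(x)+\mathfrak c(U).
$$

At $U=U_0$ it has the root $\lambda=0$, where its $\lambda$-derivative is $|\nabla U_0(x)|^2\neq0$. For $U$ near $U_0$, the implicit function theorem gives a unique small root $\lambda(x,U)$, smooth in $x$ and holomorphic in $U$.

By uniqueness, $\lambda$ vanishes on $N\setminus N'$, so we extend it by zero to $N'$. Set

$$
\Psi_U=\Psi^0_U+\chi_1(U_0)\,\lambda\,\nabla U_0,
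$$

where $\chi_1$ is smooth, supported in $(-6\delta,6\delta)$, and equal to one on $[-4\delta,4\delta]$. Then (5.1) holds, and the construction preserves reality. Finally, $\psi_U$, $\Delta_U$ and $\mathfrak c(U)$ vanish at $U_0$, so the stated bounds follow by shrinking $B$. ∎

We call $(B,\delta)$ a noncritical or critical *chart*. For real $U\in B$, the map $\Psi_U$ is an orientation-preserving diffeomorphism of $D$.

On $[-4\delta,4\delta]$, the image of Lebesgue measure under $U_0$ has a bounded density in the noncritical case. In the critical case the density is at most $C|s|^{-1/2}$. Indeed, in Morse coordinates the annulus of radius $2^{-j}$ contributes at most $C2^{j(2-d)}$, and only where $|s|\le C4^{-j}$.

Changing variables by (5.1), we obtain, for real $U\in B$, $|a|\le\delta$ and $0<h\le\delta$,

$$
|\{|U-a|\le h\}|\le
\begin{cases}
Ch&\text{in a noncritical chart},\\
Ch\,(h+|a-\mathfrak c(U)|)^{-1/2}&\text{in a critical chart}.
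\end{cases}
\tag{5.2}
$$

For $f\in\mathcal F_\varepsilon$ with $\varepsilon\le\delta/2$, complex $U\in B$ and *real* $c\in[-\delta,\delta]$, define

$$
G_f(U,w,c)=\int_Dw(\cdot,\Psi_U(x))\,f\big(U_0(x)+\Delta_U(x)+c\big)\det\nabla\Psi_U(x)\,dx .
\tag{5.3}
$$

**Lemma 5.2 (Gain-independent extension).** The $\mathbb A$-valued map $G_f$ is holomorphic in $(U,w)$ and continuous in $c$. It satisfies

$$
\|G_f\|_{\mathbb A}\le C\|w\|,\qquad \|G_f-G_H\|_{\mathbb A}\le C\|w\|\,\varepsilon^{1/2}.
$$

For real $U\in B$ we have $Wf(U)=G_f(U,w,\mathfrak c(U))$.

*Proof.* Where $|U_0|\le4\delta$, the argument of $f$ is real and independent of $U$. Elsewhere its real part has modulus above $2\delta$ and its imaginary part has modulus at most $\delta/4$, so it lies in $\mathcal S_\varepsilon$. The integrand is therefore bounded, and holomorphic in $(U,w)$ for each $x$.

Continuity in $c$ follows by dominated convergence, because $f$ has countably many jumps and the relevant level sets of $U_0$ are null. We have $|f-H|\le\varepsilon$ outside $\{|U_0+c|\le\varepsilon\}$, and this set has measure $O(\varepsilon^{1/2})$ by (5.2). The last assertion is the substitution $x'=\Psi_U(x)$. ∎

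### 5.2. Stability and spatial error

**Lemma 5.3 (Gain-independent stability).** Every regular path $u_*$ has a neighbourhood $\mathcal V\subset C^1(J,\mathbb A_{\mathbb R})$, and constants $\varepsilon,C>0$, with the following property. Let $f\in\mathcal F_\varepsilon$, $u\in\mathcal V$ and $\tilde u\in C(J,\mathbb A_{\mathbb R})$. Suppose that

$$
u(t)-\tilde u(t)=R_1(t)+\int_0^te^{s-t}\,W(\varphi-\tilde\varphi)(s)\,ds,
$$

where $\varphi$ and $\tilde\varphi$ are selections of $f(u)$ and $f(\tilde u+R_2)$. Then

$$
\|u-\tilde u\|_{C(J,\mathbb A)}\le e^{C\|w\|}\big(\|R_1\|_{C(J,\mathbb A)}+\|R_2\|_\infty\big).
$$

*Proof.* Choose closed intervals $J_k$ about the transition times, on which $u_*$ stays in a critical chart with critical value $\mathfrak c_k$, and on which $\frac{d}{dt}\mathfrak c_k(u_*)$ does not vanish. Cover the rest of the path by finitely many noncritical charts. These properties persist, with uniform bounds, on a neighbourhood $\mathcal V$.

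Let $\delta$ be the least of the chart constants. By (5.2), for $|a|\le\delta$ and $0<h\le\delta$,

$$
|\{|u(t)-a|\le h\}|\le h\,\omega(t,a),\qquad \omega(t,a)=C\Big(1+\sum_k1_{J_k}(t)\,|a-\mathfrak c_k(u(t))|^{-1/2}\Big).
$$

The critical values move with speed bounded below, so $\int_J\omega(t,a)\,dt\le C$ uniformly in $a$.

For $\varepsilon\le\delta/2$, Cauchy's estimate gives $f'\le C$ on $\{|a|>\delta\}$. Fubini's theorem now yields

$$
\int_D\big[f((u+h)+)-f((u-h)-)\big]dx=\int_{\mathbb R}|\{|u(t)-a|\le h\}|\,df(a)\le L(t)\,h,
\tag{5.4}
$$

where $L(t)=C+\int_{|a|\le\delta}\omega(t,a)\,df(a)$. For $h>\delta$ the bound is trivial after enlarging $C$. Since $df$ has mass at most one, $\int_JL\le C$.

Put $h(t)=\|u(t)-\tilde u(t)\|_{\mathbb A}+\|R_2\|_\infty$. Both selections lie between $f((u-h)-)$ and $f((u+h)+)$. Hence

$$
h(t)\le\|R_1\|_{C(J,\mathbb A)}+\|R_2\|_\infty+\|w\|\int_0^tL(s)h(s)\,ds,
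$$

and Grönwall's inequality completes the proof. ∎

Under Hypothesis 3.5, apply the lemma with $\tilde u=\bar u_n$, $R_1=0$ and $R_2=u_n-\bar u_n$. Theorem 3.4, estimate (4.2) and compactness of $\Gamma$ give, for small $\varepsilon$,

$$
\|u-\bar u_n\|_{C(J,\mathbb A)}+\|u-u_n\|_\infty\le CE_n,\qquad y\in\Gamma,\quad f\in\mathcal F_\varepsilon .
\tag{5.5}
$$

### 5.3. Analyticity of the synchronised solution

We call a family of maps $\Phi_f$ between complex Banach spaces *uniformly holomorphic* at $z_0$ if there are a ball about $z_0$ and an $\varepsilon>0$ such that:

- the maps $\Phi_f$, $f\in\mathcal F_\varepsilon$, are holomorphic on the ball and have a common bound;
- $\Phi_f\to\Phi_H$ uniformly on the ball as $f\to H$.

By Cauchy's estimates, derivatives have the same properties on a smaller ball. The notion is therefore preserved by the following operations.

**(U1)** Composition, when the outer family is uniformly holomorphic at $\Phi_H(z_0)$.

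**(U2)** Solving a scalar equation $\Phi_f(t,z)=0$ for $t$, near a simple zero of $\Phi_H(\cdot,z_0)$. This follows from Rouché's theorem.

**(U3)** Solving $Z'=F_f(\sigma,Z,z)$ on a compact real interval, near a given solution for $f=H$ and $z=z_0$. Here $F_f$ is continuous in $\sigma$ and uniformly holomorphic in $(Z,z)$ along that solution, uniformly in $\sigma$. The initial value is uniformly holomorphic in $z$. To see this, note that the $F_f$ have a common Lipschitz constant in a tube about the given solution. Grönwall's inequality keeps solutions in the tube and gives convergence as $f\to H$. Picard iteration on short subintervals gives holomorphy in the supremum norm.

**Theorem 5.4 (Gain-independent analyticity).** Let $\mathcal K\subset\mathbb D$ be a compact set of regular data. There is $\eta_0>0$ such that the following hold for all $\eta\in(0,\eta_0]$ and $p_0\in\mathcal K$.

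1. The map $p\mapsto Z_f(\cdot,p)\in C(\Sigma,\mathbb C\times\mathbb A)$ has an extension which is uniformly holomorphic at $p_0$.
2. If $t_0\in J$ is not a transition time of $u_H(\cdot,p_0)$, then $(t,p)\mapsto u_f(t,p)\in\mathbb A$ has an extension which is uniformly holomorphic at $(t_0,p_0)$.

*Proof.* *Step 1: choice of $\eta_0$.* Call $\eta$ *admissible* for a regular path $u$ if there are disjoint closed intervals $J_k\subset(0,T)$ about its transition times such that:

- $u(J_k)$ lies in a critical chart, with critical value $\mathfrak c_k$;
- $c_k=\mathfrak c_k\circ u$ maps $J_k$ onto $[-\eta,\eta]$ with nonvanishing derivative.

Small values of $\eta$ are admissible. Admissibility persists when $\eta$ is decreased, and when $u$ is perturbed in $C^1(J,\mathbb A_{\mathbb R})$. By Theorem 3.4 and compactness, a single $\eta_0$ is admissible for all $u_H(\cdot,p)$ with $p\in\mathcal K$.

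Fix $\eta\le\eta_0$ and $p_0\in\mathcal K$, and call $u_H(\cdot,p_0)$ the reference solution. We construct $Z_f$ for complex $p$, one unit interval at a time, starting from $Z_f(0,p)=(0,v)$.

*Step 2: between transitions.* Suppose that $Z_f(2k,p)=(t^+,V^+)$ has been constructed and is uniformly holomorphic at $p_0$.

For $\sigma\in[2k,2k+1]$ the reference states form a compact set of noncritical functions. Cover it by finitely many noncritical charts. By Lemma 5.2, the maps $G_f(\cdot,\cdot,0)$ glue to a uniformly holomorphic extension $N_f(U,w)$ of $Wf(U)$ on a tube about this set.

For a complex end time $t$ near its reference value, solve

$$
\theta=t^++(\sigma-2k)(t-t^+),\qquad \frac{dV}{d\sigma}=(t-t^+)\big[-V+N_f(V,w)+g(\theta)\big],\qquad V(2k)=V^+ .
$$

By (U3), the solution is uniformly holomorphic in $(t,p)$.

If $k=K$, take $t=T$. Otherwise determine $t$ from

$$
\mathfrak c_{k+1}\big(V(2k+1)\big)=-\varsigma_{k+1}\eta .
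$$

For $f=H$, $p=p_0$ and real $t$, the left side equals $c_{k+1}(t)$, whose derivative is nonzero. So (U2) and (U1) extend $Z_f$ to $[2k,2k+1]$.

*Step 3: across a transition.* Suppose that $Z_f(2k-1,p)$ has been constructed. For $\sigma\in[2k-1,2k]$, let $c(\sigma)$ be the right side of (4.3). In the $k$th critical chart, solve

$$
\frac{d\theta}{d\sigma}=\frac{2\varsigma_k\eta}{M(x_V)},\qquad 
\frac{dV}{d\sigma}=\frac{2\varsigma_k\eta\,M}{M(x_V)},\qquad 
M=-V+G_f\big(V,w,c(\sigma)\big)+g(\theta).
\tag{5.6}
$$

The synchronised reference solution solves this system, and along it $M(x_V)=c_k'(\theta)\ne0$.

The argument $c(\sigma)$ is real for every complex $p$. Lemma 5.2 therefore applies, and (U3) extends $Z_f$ to $[2k-1,2k]$. Moreover,

$$
\frac{d}{d\sigma}\mathfrak c_k(V)=\frac{dV}{d\sigma}(x_V)=2\varsigma_k\eta .
$$

Since $\mathfrak c_k(V)$ and $c(\sigma)$ agree at $\sigma=2k-1$, they agree on the whole interval.

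*Step 4: identification.* For real $p$ near $p_0$, and $f$ near $H$, all these functions are real and $\theta$ is strictly increasing. In Step 3, Lemma 5.2 and the identity $\mathfrak c_k(V)=c(\sigma)$ give $G_f(V,w,c(\sigma))=Wf(V)$.

Thus $V\circ\theta^{-1}$ solves (3.1). By uniqueness it equals $u_f(\cdot,p)$, and by construction $\theta$ is its clock. This proves part 1.

For part 2, take $\eta$ so small that $t_0\notin\bigcup_kJ_k$. Stop the construction at the instance of Step 2 that reaches $t_0$, and leave the end time $t$ free near $t_0$. ∎

### 5.4. Error estimate for the two schemes

**Theorem 5.5 (Total error bound).** Assume Hypothesis 3.5, and fix a sufficiently small $\eta>0$. Let $J'\subset J$ be a compact set containing no transition time of any $u_H(\cdot,p(y))$, $y\in\Gamma$. For instance, $J'=\{T\}$ is always allowed. There exist $\varepsilon,C,r>0$ such that, for all $f\in\mathcal F_\varepsilon$ and all $n,q$,

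$$
\sup_{D\times J\times\Gamma}|u-u_{n,q}^{\rm syn}|\le C\Lambda_q\big(E_n+E_\theta+e^{-rq}\big),
\tag{5.7}
$$

$$
\sup_{D\times J'\times\Gamma}|u-u_{n,q}|\le C\Lambda_q\big(E_n+e^{-rq}\big).
\tag{5.8}
$$

The constants in (5.8) can be chosen to cover also the logistic sigmoids of every gain $\mu>0$.

*Proof.* Apply Theorem 5.4 to $\mathcal K=p(\Gamma)$, and cover $\Gamma$ by finitely many balls. Then $y\mapsto Z(\cdot,y)$ is holomorphic and bounded on a complex neighbourhood of $\Gamma$. Neither the neighbourhood nor the bound depends on $f\in\mathcal F_\varepsilon$.

By Cauchy's formula, the Chebyshev coefficients of this map decay geometrically. Hence

$$
\|Z-I_qZ\|_\infty\le C(1+\Lambda_q)e^{-rq}.
$$

At the nodes, $Z_n=(\theta_n,V_n)$ differs from $Z$ by at most $C(E_n+E_\theta)$, by (5.5) and the Lipschitz continuity of $u$ in time. So $\|Z-I_qZ_n\|_\infty$ is bounded by the right side of (5.7).

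With $\sigma$ as in (4.4), the same Lipschitz bound gives

$$
\|u(t,y)-u_{n,q}^{\rm syn}(t,y)\|_\infty\le C\,|(I_q\theta_n-\theta)(\sigma,y)|+\|(V-I_qV_n)(\sigma,y)\|_\infty .
$$

This proves (5.7).

For (5.8), cover $J'\times\Gamma$ using part 2 of Theorem 5.4. Then apply the same polynomial estimate and (5.5) to

$$
u-u_{n,q}=(u-I_qu)+I_q(u-u_n).
$$

Finally, the logistic sigmoids outside $\mathcal F_\varepsilon$ have $\mu\le\mu_0$ for some fixed $\mu_0$. They are holomorphic, uniformly bounded and uniformly Lipschitz on $|\operatorname{Im}z|<\pi/(4\mu_0)$. Grönwall's inequality keeps the values of the solution on $D\times J$ in this strip for $y$ in a fixed complex neighbourhood of $\Gamma$. It also gives (5.5). Thus (5.8) holds for these rates as well. ∎

The clock error need not dominate. For small $E_n$, estimate (5.5) shows that the critical values of $\bar u_n$ differ from $c_k$ by $O(E_n)$. Since $|c_k'|$ is bounded below on $J_k$, using them in (4.3) determines the clock with $E_\theta=O(E_n)$.

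Unlike the argument in [4], this proof needs no analyticity of $u_n$.

### 5.5. Exact order of the standard scheme

To study the standard scheme at transition times, we need the dependence of $G_f$ on $c$.

**Lemma 5.6 (Dependence on the critical value).** In a critical chart the following hold, uniformly for $U\in B$ and bounded $w$.

1. For each $\alpha\in(0,d/2)$, the map $c\mapsto G_f(U,w,c)$ is bounded in $C^\alpha([-\delta,\delta],\mathbb A)$, uniformly in $f\in\mathcal F_{\delta/2}$.
2. There is a polynomial $\Pi$ in $c$, with coefficients holomorphic in $(U,w)$, such that

$$
G_H(U,w,c)=\Pi(U,w,c)+\mathcal A(U,w)\,S(c)+O(|c|^{d/2+1/4}).
$$

Here $\mathcal A(U,w)=w(\cdot,x_U)\det\nabla\Psi_U(x_0)$ and, for constants $(b_1,b_2)\neq(0,0)$,

$$
S(c)=\begin{cases}|c|^{d/2}(b_1+b_2\operatorname{sgn}c),&d\text{ odd},\\ c^{d/2}(b_1\operatorname{sgn}c+b_2\log|c|),&d\text{ even}.\end{cases}
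\tag{5.9}
$$

*Proof.* Let $\chi_2$ be a smooth cutoff supported in $(-4\delta,4\delta)$ and equal to one on $[-3\delta,3\delta]$. The part of (5.3) weighted by $1-\chi_2(U_0)$ is bounded and holomorphic for $c$ within $\delta/4$ of $[-\delta,\delta]$, because the argument of $f$ stays in $\mathcal S_\varepsilon$.

The remaining part is

$$
G^1(c)=\int_Da(x)f(U_0(x)+c)\,dx,\qquad a=\chi_2(U_0)\,w(\cdot,\Psi_U)\det\nabla\Psi_U .
$$

It is bounded on $\mathbb R$. For $\xi\ne0$, its Fourier transform is $\hat f(\xi)\int_Da\,e^{i\xi U_0}dx$, where $|\hat f(\xi)|\le1/|\xi|$ and $\hat H(\xi)=1/(i\xi)$.

The only critical point of $U_0$ on the support of $a$ is $x_0$. It is nondegenerate, and $U_0(x_0)=0$. The stationary phase formula [13, Theorems 7.7.1 and 7.7.5] gives

$$
\int_Da\,e^{i\xi U_0}dx=\gamma_\pm\,a(x_0)\,|\xi|^{-d/2}+O\big(\|a\|_{C^{\ell-1}}|\xi|^{-d/2-1}\big),\qquad\xi\to\pm\infty,
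$$

with constants $\gamma_\pm\neq0$. Here $a(x_0)=\mathcal A(U,w)$.

The transform of $G^1$ is thus $O(|\xi|^{-1-d/2})$ at infinity, while its low-frequency part contributes a smooth function with bounded derivatives. This proves part 1.

For $f=H$, the remainder in the stationary phase formula contributes a function of class $C^{d/2+1/4}$. The leading term contributes $\mathcal A$ times a nontrivial linear combination of

$$
\int_1^\infty e^{\pm ic\xi}\,\xi^{-1-d/2}\,d\xi .
$$

Modulo entire functions, these integrals are nonzero multiples of $(\mp ic)^{d/2}$ for odd $d$, and of $c^{d/2}\log(\mp ic)$ for even $d$ [18, §8.19(iv)]. In each case the two functions are linearly independent modulo entire functions, which gives (5.9).

Take $\Pi$ to be the Taylor polynomial of $G_H-\mathcal AS$ at $c=0$, of degree $\lfloor d/2\rfloor$. Its coefficients are uniform limits of difference quotients, so they are holomorphic. ∎

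**Theorem 5.7 (Order $1+d/2$).** Assume Hypothesis 3.5.

1. For each $s\in(0,1+d/2)$ there are $\varepsilon,C>0$ such that, for all $f\in\mathcal F_\varepsilon$ and all $n,q$,

$$
\sup_{D\times J\times\Gamma}|u-u_{n,q}|\le C\Lambda_q\big(E_n+q^{-s}\big).
$$

2. Let $f=H$. Suppose that, for some $k$ and some interior point $y_0\in\Gamma$, we have $\nabla_yt_k(y_0)\neq0$ and $w(\cdot,x_k(y_0),y_0)\not\equiv0$. Then, for $s>1+d/2$, no sequence of polynomials of degree $q$ in each parameter approximates $u(t_k(y_0),\cdot)$ uniformly on $D\times\Gamma$ with error $O(q^{-s})$.

*Proof.* *Part 1.* Choose a positive noninteger $\alpha<d/2$ with $1+\alpha\ge s$. By Lemma 5.6 and Cauchy's estimates, the right side of (5.6) is bounded in $C^\alpha$, jointly in $(\sigma,Z)$ and uniformly in $f$.

Bootstrapping in (5.6) bounds $Z(\cdot,y)$ in $C^{1+\alpha}([2k-1,2k])$, uniformly for complex $y$ near $\Gamma$. Cauchy's estimates in $y$ then give a joint $C^{1+\alpha}$ bound in $(\sigma,y)$.

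For real $y$, the derivative $\partial_\sigma\theta$ is bounded below. The inverse function theorem therefore bounds $u$ in $C^{1+\alpha}$ on a neighbourhood of each point $(t_k(y),y)$. The neighbourhood and the bound are independent of $f$.

At all other points of $J\times\Gamma$, part 2 of Theorem 5.4 applies. By compactness, $u(t,\cdot)$ is bounded in $C^{1+\alpha}(\Gamma,\mathbb A)$, uniformly in $t$ and $f$. Jackson's theorem [9], applied in each variable, provides polynomial approximations with error $O(q^{-1-\alpha})$. We conclude as for (5.8).

*Part 2.* Use the chart centred at $u(t_k(y_0),y_0)$. The functions $t_k(y)$ and $u(t_k(y),y)$ are the components of $Z(2k-\frac12,y)$, so they are analytic in $y$.

Let $\tilde u$ solve the analytic equation

$$
\tilde u'=-\tilde u+\Pi(\tilde u,w,\mathfrak c(\tilde u))+g,
$$

with $\tilde u=u$ at $t=t_k(y)$. Then $\tilde u$ is jointly analytic in $(t,y)$.

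Write $\tau=t-t_k(y)$. Lemma 5.6 with $\alpha=1/4$ shows that $u'$ is Hölder continuous in time. Hence

$$
\mathfrak c(u)=\kappa\tau+O(|\tau|^{5/4}),
$$

where $\kappa=\kappa(y)\ne0$ is analytic. Subtract the equations for $u$ and $\tilde u$, and use part 2 of Lemma 5.6 and Grönwall's inequality. This gives

$$
u-\tilde u=\mathcal A\int_0^\tau S(\kappa\tau')\,d\tau'+o(|\tau|^{1+d/2}),
\tag{5.10}
$$

uniformly for $y$ near $y_0$, with $\mathcal A$ evaluated at the transition.

Now fix $t=t_k(y_0)$, and move $y$ along a coordinate line through $y_0$ on which $\tau$ is a local analytic coordinate. Freezing $\mathcal A$ and $\kappa$ at $y_0$ affects only the remainder in (5.10). By assumption, there is $x\in D$ with $\mathcal A(x)\ne0$.

By (5.9), the integral in (5.10) is not a polynomial plus $o(|\tau|^{1+d/2})$. Thus $u(x,t,\cdot)$ is not of class $C^{s'}$ near $y_0$ for any $s'>1+d/2$.

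Bernstein's inverse theorem [9] states that polynomial approximation at rate $O(q^{-s})$ implies interior $C^{s'}$ regularity for all $s'<s$. So no rate with $s>1+d/2$ is possible. ∎

Sigmoidal solutions converge uniformly to the Heaviside solution as $\mu\to\infty$. Part 2 therefore also excludes any bound of order $s>1+d/2$ that is uniform over finite gains.

## 6. Long time intervals

We now repeat the stimulus $g|_J$ with period $T$, which includes time-independent stimuli. Near regular data, define the period map

$$
\mathcal P_f(U,y)=u_f\big(T,(w(y),g(y),U)\big).
$$

It is uniformly holomorphic there, by Theorem 5.4.

**Hypothesis 6.1 (Stable limit state).** For every $y\in\Gamma$:

1. the iterates $v_0=v(y)$, $v_{j+1}=\mathcal P_H(v_j,y)$ converge in $\mathbb A$ to a limit $v_\infty$;
2. the data $(w(y),g(y),v_j)$ are regular for $0\le j\le\infty$;
3. $\partial_U\mathcal P_H(v_\infty,y)$ has spectral radius less than one.

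These conditions involve only the Heaviside problem. The transient may be expanding, and the limit may undergo transitions in every period.

We solve (4.1) for $t\ge0$ and synchronise separately on each period. The error $E_\theta$ now refers to the period in question.

**Theorem 6.2 (Bounds uniform in gain and time).** Assume Hypotheses 3.5 and 6.1, and fix a sufficiently small $\eta>0$. There are $\varepsilon,C,r>0$, independent of $j$, such that (5.7) holds on every interval $[jT,(j+1)T]$ and (5.8) holds at every time $jT$, for all $f\in\mathcal F_\varepsilon$ and all $n,q$.

If the limit states are stationary, then (5.8) holds with $J'=[j_0T,\infty)$ for some $j_0$.

*Proof.* *Step 1: an invariant complex ball.* Fix $y_0\in\Gamma$. By continuity, $v_\infty(y_0)$ is a fixed point of $\mathcal P_H(\cdot,y_0)$. Choose an equivalent norm on $\mathbb A$ in which the derivative at this point has norm less than one.

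By uniform holomorphy, there is $\lambda<1$ with the following property. For every sufficiently small closed ball $B$ about $v_\infty(y_0)$, there are a complex ball $N$ about $y_0$ and an $\varepsilon>0$ such that $\mathcal P_f(\cdot,y)$ is a $\lambda$-contraction of $B$ into a fixed smaller concentric ball, for all $y\in N$ and $f\in\mathcal F_\varepsilon$.

Choose $j_1$ with $v_{j_1}(y_0)$ in the interior of $B$. By (U1), the map $y\mapsto u(j_1T,y)$ is uniformly holomorphic at $y_0$. After shrinking $N$ and $\varepsilon$, it takes values in a ball strictly inside $B$. By iteration, all maps $u(jT,\cdot)$ with $j\ge j_1$ extend holomorphically to $N$, with values in $B$.

*Step 2: a common clock parameter and radius.* For $f=H$, Step 1 shows that $v_j\to v_\infty$ locally uniformly on $\Gamma$. Therefore

$$
\mathcal K=\{(w(y),g(y),v_j(y)):y\in\Gamma,\ 0\le j\le\infty\}
$$

is a compact set of regular data. Fix $\eta\le\eta_0$, with $\eta_0$ given by Theorem 5.4.

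Repeat Step 1 with $B$ and $N$ so small that the corresponding data lie in the ball of uniform holomorphy of $Z_f$ at $(w(y_0),g(y_0),v_\infty(y_0))$. The synchronised solutions on all periods $j\ge j_1$ are then holomorphic on $N$, with a common bound, when time is measured from the start of each period.

The finitely many earlier periods are covered by (U1). Compactness of $\Gamma$ gives a complex neighbourhood and a bound independent of $j$ and $f$.

*Step 3: spatial error.* Estimate (4.2) holds uniformly for $t\ge0$. Let $y\in N\cap\Gamma$, and suppose that $E_n$ is small. Applying Lemma 5.3 on the first $j_1$ periods shows that $\bar u_n(j_1T)$ lies in $B$, within $CE_n$ of $u(j_1T)$.

Whenever $\bar u_n(jT)\in B$, compare $\bar u_n$ with the exact solution starting from that value. Lemma 5.3 gives

$$
\big\|\bar u_n((j+1)T)-\mathcal P_f(\bar u_n(jT),y)\big\|\le CE_n .
$$

So $\bar u_n(jT)$ remains in $B$. In the norm of Step 1, the errors $d_j=\|u(jT)-\bar u_n(jT)\|$ satisfy

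$$
d_{j+1}\le\lambda d_j+CE_n .
$$

Thus $d_j\le CE_n$ for all $j$. Applying Lemma 5.3 within each period now gives (5.5) on $[0,\infty)$. If $E_n$ is not small, that estimate follows from (4.2) and the boundedness of $u$ and $\bar u_n$.

The proof of Theorem 5.5 now applies on every period with the same constants.

Finally, a regular stationary path has no transitions. If the limits are stationary, then $K=0$ on all sufficiently late periods. There the clock is deterministic, and the two schemes coincide. ∎

**Example 6.3 (Infinitely many transitions).** Let $d=1$, $T=2\pi$ and $w=0$. Choose $g$ and $v$ so that

$$
u=\cos x-1+\frac y4-\frac{\cos t}2 .
$$

A bump appears and vanishes in each period, at the times when $\cos t=y/2$. The derivative of the period map is $e^{-2\pi}\mathrm{id}$, so Hypotheses 3.5 and 6.1 hold.

By Step 1 of the proof above, with $w$ as an additional parameter, both hypotheses persist for every real analytic kernel of small norm. Example 3.6 satisfies them with arbitrarily strong coupling.

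## 7. Conclusions

For regular analytic families of data, a steep firing rate does not degrade the convergence of stochastic collocation away from transition times. Random transition times can reduce the gain-independent order of the standard scheme to $1+d/2$, and synchronisation by critical values removes this loss.

Theorem 5.4 gives holomorphy with respect to the data themselves. This is the property on which dimension-independent sparse approximation rests [7], and it offers a route to problems with many parameters.

Several cases are not covered. A family may meet a degenerate or grazing transition, or two simultaneous ones. Our estimates then apply only on compact boxes of regular parameters, and we have not determined how the constants deteriorate near the exceptional set. Kernels with a corner and unbounded parameters fall outside Hypothesis 3.5. The neutral modes of translation-invariant bumps are allowed on finite intervals, but are excluded by Hypothesis 6.1.

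## Appendix A. Further proofs

*Proof of Theorem 3.4.* The argument uses only Lemmas 5.1 and 5.3 and estimate (5.2), none of which relies on the theorem.

*Part 1.* We allow stimuli that are merely in $C(J,\mathbb A_{\mathbb R})$, since this is needed in part 2. Let $u$ be a regular Heaviside solution with data $(w,g,v)$. By (5.2),

$$
\sup_{t\in J}|\{|u(t)|\le h\}|\to0\qquad\text{as }h\to0 .
\tag{A.1}
$$

Let $\tilde u$ be any solution with data $(\tilde w,\tilde g,\tilde v)$, firing rate $f\in\mathcal F_\varepsilon$ and selection $\tilde\varphi$. Apply Lemma 5.3 with $\varphi=f(u)$, $R_2=0$ and

$$
R_1(t)=e^{-t}(v-\tilde v)+\int_0^te^{s-t}\big[g-\tilde g+W(H(u)-f(u))+(W-\tilde W)\tilde\varphi\big]ds .
$$

By (A.1), $R_1\to0$ as the data converge and $f\to H$. Hence $\tilde u\to u$ in $C(J,\mathbb A)$.

The jumps of $f$ are countable and lie in $[-\varepsilon,\varepsilon]$. The analytic function $\tilde u(t)$ is not a constant in that range, because $\min_t\|u(t)\|_\infty>0$. Its level sets at the jumps are therefore null. Consequently $\tilde\varphi=f(\tilde u)$ almost everywhere, this function is continuous from $J$ to $L^1(D)$, and $\tilde u\in C^1(J,\mathbb A)$.

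Moreover,

$$
\|\tilde\varphi(t)-H(u(t))\|_{L^1}\le\varepsilon|D|+\big|\{|u(t)|\le\varepsilon+\|u-\tilde u\|_\infty\}\big|,
$$

which tends to zero uniformly in $t$. The differential equation gives $\tilde u\to u$ in $C^1(J,\mathbb A)$.

So $\tilde u$ is regular and belongs to $\mathcal V$. Comparing it with any other solution for the same data, by Lemma 5.3 with $R_1=R_2=0$, proves uniqueness.

*Part 2.* Openness follows from part 1. We prove density in three steps.

*Step 1: a differentiable solution.* The operator $W\colon L^\infty(D)\to\mathbb A$ is compact, because $x'\mapsto w(\cdot,x')$ is continuous on $D$. Hence

$$
\mathcal C=\Big\{\int_0^te^s\,[g(s)+W\varphi(s)]\,ds:\ t\in J,\ 0\le\varphi\le1\Big\}
$$

is relatively compact, and so nowhere dense in $\mathbb A_{\mathbb R}$. After an arbitrarily small change of $v$, we have $-v\notin\mathcal C$.

Any Heaviside solution $u$ then satisfies $u(t)\not\equiv0$ for all $t$. Its zero sets are null, so $u\in C^1(J,\mathbb A)$. Property (A.1) holds by Dini's theorem, since the measures in it are upper semicontinuous in $t$ and decrease to zero.

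*Step 2: regular paths are dense in $C^1(J,\mathbb A_{\mathbb R})$.* Approximate a given path by a polynomial in $t$. Add a trigonometric polynomial in $x$, of fixed large degree, with coefficients affine in $t$. Such perturbations can prescribe $(u,\nabla u,\nabla^2u,\partial_tu)$ at one point, and $(u,\nabla u)$ at two distinct spatial points.

Regularity can fail in four ways:

| Failure | Variables | Codimension |
|---|---|---|
| transition with $\partial_tu=0$ | $d+1$ | $d+2$ |
| transition with singular Hessian | $d+1$ | at least $d+2$ |
| transition at $t=0$ or $t=T$ | $d$ | $d+1$ |
| two simultaneous transitions | $2d+1$ | $2d+2$ |

In each case the codimension exceeds the number of variables. By Sard's theorem, almost every perturbation avoids all four.

*Step 3: adjusting the stimulus.* Choose a regular path $\tilde u$ close to $u$ in $C^1(J,\mathbb A)$, and put

$$
\tilde v=\tilde u(0),\qquad \tilde g=\tilde u'+\tilde u-WH(\tilde u)\in C(J,\mathbb A_{\mathbb R}).
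$$

By (A.1), the pair $(\tilde g,\tilde v)$ is as close to $(g,v)$ as we wish, and $\tilde u$ is a regular solution for it. Approximate $\tilde g$ uniformly by a polynomial in $t$ with coefficients in $\mathbb A_{\mathbb R}$. The resulting datum lies in $\mathbb D$, and it is regular by part 1. ∎

## References

[1] S. Amari, *Dynamics of pattern formation in lateral-inhibition type neural fields*, Biol. Cybern. 27 (1977).

[2] D. Avitabile, *Projection methods for neural field equations*, SIAM J. Numer. Anal. 61 (2023).

[3] D. Avitabile, F. Cavallini, S. Dubinkina and G. J. Lord, *Neural field equations with random data*, arXiv:2505.16343 (2025).

[4] D. Avitabile, F. Cavallini, S. Dubinkina and G. J. Lord, *Stochastic collocation schemes for neural field equations with random data*, arXiv:2505.16443 (2025).

[5] I. Babuška, F. Nobile and R. Tempone, *A stochastic collocation method for elliptic partial differential equations with random input data*, SIAM J. Numer. Anal. 45 (2007).

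[6] J. E. Castrillón-Candás, F. Nobile and R. Tempone, *Analytic regularity and collocation approximation for elliptic PDEs with random domain deformations*, Comput. Math. Appl. 71 (2016).

[7] A. Cohen and R. DeVore, *Approximation of high-dimensional parametric PDEs*, Acta Numer. 24 (2015).

[8] S. Coombes, H. Schmidt and I. Bojak, *Interface dynamics in planar neural field models*, J. Math. Neurosci. 2 (2012).

[9] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[10] G. Faye and Z. P. Kilpatrick, *Threshold of front propagation in neural fields: an interface dynamics approach*, SIAM J. Appl. Math. 78 (2018).

[11] M. Hansen and C. Schwab, *Sparse adaptive approximation of high dimensional parametric initial value problems*, Vietnam J. Math. 41 (2013).

[12] M. Hénon, *On the numerical computation of Poincaré maps*, Physica D 5 (1982).

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

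[14] H. Ishii, *Global front solutions converging to an asymptotic traveling wave in a time-fractional Amari model*, arXiv:2609.14884 (2026).

[15] J. Krüger and W. Stannat, *Well-posedness of the stochastic neural field equation with discontinuous firing rate*, J. Evol. Equ. 18 (2018).

[16] O. P. Le Maître, L. Mathelin, O. M. Knio and M. Y. Hussaini, *Asynchronous time integration for polynomial chaos expansion of uncertain periodic dynamics*, Discrete Contin. Dyn. Syst. 28 (2010).

[17] C. V. Mai and B. Sudret, *Surrogate models for oscillatory systems using sparse polynomial chaos expansions and stochastic time warping*, SIAM/ASA J. Uncertain. Quantif. 5 (2017).

[18] *NIST Digital Library of Mathematical Functions*, dlmf.nist.gov.

[19] A. Oleynik, A. Ponosov, V. Kostrykin and A. V. Sobolev, *Spatially localized solutions of the Hammerstein equation with sigmoid type of nonlinearity*, J. Differential Equations 261 (2016).

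[20] R. S. Palais, *Morse theory on Hilbert manifolds*, Topology 2 (1963).

[21] F. Pham, *Singularities of Integrals*, Springer, 2011.
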